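# Stochastic complexity and densities with bounded derivatives. Non-equivalence of the description lengths in the worst case

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rissanen (1986, 1989) attached three code lengths to a string $x^n=(x_1,\ldots,x_n)$ and a class $F$ of densities. With the notation $f(x^n)=\prod_t f(x_t)$, they are $-\log q(x^n)$, where $q(x^n)$ is one of

$$\max_j\, w_j f_j(x^n),\qquad \int f(x^n)\,w(df),\qquad \prod_{t=1}^n f_{t-1}(x_t). \tag{1.1}$$

Here $\sum w_j\le 1$, $w$ is a probability measure, and the forecast $f_{t-1}$ is a density computed from $x^{t-1}$. These are the two-part, mixture and predictive codes, which underlie the criteria MDL, MSC and PMDL. The last is also the prequential forecasting system of Dawid (1984). We call such a code a code *over $F$* if every density it uses belongs to $F$.

A common standard for all three is the worst-case regret

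$$R(q)=\sup_{x^n}\,\log\frac{M(x^n)}{q(x^n)},\qquad M(x^n)=\sup_{f\in F}f(x^n). \tag{1.2}$$

Shtarkov (1987) showed that its minimum over all densities $q$ is $\log S_n$, where $S_n=\int M(x^n)\,dx^n$. The minimum is attained by the normalized maximum likelihood density $M/S_n$.

For a regular family with $k$ parameters, $\log S_n=\frac k2\log n+O(1)$, see Rissanen (1996), and two-part and mixture codes reach the leading term. Takeuchi and Barron (2024) show, under regularity conditions, that a mixture over a slightly enlarged family comes within $o(1)$ of the minimum. It is the predictive codes over the family which may fail. In most one-parameter exponential families none of them reaches the leading term, see Grünwald and Kotłowski (2010).

Yu and Speed (1990) asked whether the three description lengths are asymptotically equivalent in infinite-dimensional models. For densities on $[0,1]$ with a bounded derivative, they found that the usual histogram mixture with the best fixed number of bins loses a factor $(\log n)^{2/3}$, which a predictive histogram avoids. This compares particular codes, and the loss can be blamed on the prior. Indeed, for the expected redundancy under sources in $F$, mixtures over $F$ are minimax, see Haussler (1997).

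Our aim is to compare the best codes of each kind under the criterion (1.2). We use the classes of Yu and Speed: densities on $[0,1]$ which are bounded above and away from zero and have $s$ bounded derivatives, where $s\ge1$ is any integer. The results are as follows, with constants $\kappa,\gamma>0$ depending only on the class.

| Kind of code | Least regret for large $n$ |
|---|---|
| Unrestricted | $(\kappa+o(1))\,n^{1/(2s+1)}$ |
| Predictive, over $F$ | Of order $n^{1/(2s+1)}$; exactly $\log S_n$ if $s=1$ and the lower bound on $f$ follows from the bound on $f'$ |
| Mixture of arbitrary i.i.d. laws | Of order $n^{1/(2s+1)}$, but at least $(\kappa+\gamma)\,n^{1/(2s+1)}$ |
| Mixture or two-part, over $F$ | Of order $n^{1/(s+1)}$ |

The third line is the main result. For these classes, no prior on any enlarged family of i.i.d. laws reaches the leading term of the minimax regret, and neither does any two-part code of the form (1.1). In the case $s=1$ described in the table, the parametric ranking is reversed: a predictive code over $F$ is minimax, while no mixture is even asymptotically minimax. We do not obtain a numerical value for $\gamma$. Outside that case, we do not know whether predictive codes over $F$ reach $\kappa$.

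The order of $\log S_n$ was known. The lower bound follows from results on expected redundancy, see Yu and Speed (1990) and Yang and Barron (1999). The upper bound follows from the entropy bounds of Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001). The last paper and Ryabko (2016) observe that mixtures over a class can have suboptimal regret, and Barron, Roos and Watanabe (2014) show that an exact representation of $M/S_n$ may need negative weights. These results concern priors on the class itself.

In §2 we give a variational formula for $\kappa$, whose integrand is explicit when $s=1$. The lower bounds for mixtures and two-part codes are in §3, and the predictive codes are constructed in §4. The two longer proofs occupy §5, which treats a Gaussian model, and §6, which transfers the results to densities. An Appendix contains the calculation for $s=1$.

## 2. The minimax regret

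Fix an integer $s\ge1$ and positive constants $c_0,\ldots,c_{s+1}$ with $c_0<1<c_1$. Let $F$ consist of the densities on $[0,1]$ for which $f^{(s-1)}$ is absolutely continuous and

$$c_0\le f\le c_1,\qquad |f^{(j)}|\le c_{j+1}\ \text{ a.e.},\quad j=1,\ldots,s .$$

This is the uniform closure of the class $F'_s$ of Yu and Speed. It is convex, and compact in the uniform norm. We write

$$L=c_{s+1},\qquad \beta=\frac1{2s+1}.$$

Logarithms are natural, and $C$ denotes constants which do not depend on $n$. Codes may depend on $n$ unless we say otherwise.

On intervals of length of order $n^{-\beta}$, the data behave like a signal in white noise. Let $B$ be a standard Brownian motion. Let $A$ be a non-empty set of functions on a compact interval, bounded in the Lipschitz norm $\|g\|_\infty+\|g'\|_\infty$. The analogue of $S_n$ is

$$W(A)=E\,e^{\Phi_A},\qquad \Phi_A=\sup_{g\in A}\Big\{\int g\,dB-\tfrac12\int g^2\Big\}, \tag{2.1}$$

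where $\int g\,dB$ is defined by integration by parts. This is the Wills functional of convex geometry, see Mourtada (2023) for its role in coding.

The *jet* of $g$ at $t$ is $(g(t),\ldots,g^{(s-1)}(t))$. For $T\ge1$ and $z=(z_0,\ldots,z_{s-1})$, let $K_T(z)$ be the set of $g$ on $[0,T]$ with $|g^{(s)}|\le1$, jet $0$ at $0$, and jet $z$ at $T$. When $K=K_T(z)$ is non-empty we call it a *pinned class* of length $T$. Its *slope* is $v(K)=z_{s-1}/T$, the mean value of $g^{(s)}$ for any $g\in K$.

Let $\Gamma$ be the closure of the set of points $(v(K),y)$ with $K$ a pinned class and $y\le T^{-1}\log W(K)$. Put

$$\phi_s(v)=\sup\{y:(v,y)\in\Gamma\},\qquad |v|\le1 .$$

By Lemma 5.1 below, $\phi_s$ is finite, concave and continuous.

**Theorem 2.1.** *As $n\to\infty$, $\log S_n=(\kappa+o(1))\,n^\beta$, where*

$$\kappa=\max_{f\in F}J(f)>0,\qquad J(f)=\int_0^1\Big(\frac{L^2}{f}\Big)^{\beta}\phi_s\Big(\frac{f^{(s)}}{L}\Big)\,dx .$$

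**Theorem 2.2.** *For $|v|\le1$,*

$$\phi_1(v)=2^{-1/3}\inf_{|r|<1}\frac{1-2vr+r^2}{(1-r^2)^{2/3}} .$$

Thus $\kappa n^\beta$ takes the place of $\frac k2\log n$. The complexity is additive along the interval, and its local value depends on the height of the density and on how much of the derivative bound it uses.

## 3. Lower bounds for mixtures and two-part codes

From now on a *mixture* is any density $q$ with

$$q(x^n)\,dx^n=\int P^{\otimes n}(dx^n)\,w(dP),$$

where $w$ is a probability measure on the set of all laws on $[0,1]$. By de Finetti's theorem, these are the $n$-dimensional densities of infinite exchangeable sequences. A two-part code is bounded above by a mixture of the same densities, so lower bounds for mixtures apply to it.

**Theorem 3.1.** *There are $\gamma>0$ and $n_0$, depending only on $F$, such that for $n\ge n_0$ every mixture $q$ satisfies*

$$R(q)\ge(\kappa+\gamma)\,n^\beta .$$

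*The same holds for every two-part code of the form (1.1), whatever densities it uses.*

We first describe the idea informally. Divide $[0,1)$ into $2^s$ equal cells, numbered from $0$. Let $u$ be $+1$ or $-1$ on cell $j$ according as $j$ has an even or odd number of binary ones, and $0$ outside $[0,1)$. This is Prouhet's sign pattern. Its Fourier transform is

$$\hat u(\xi)=\int_0^{2^{-s}}e^{-i\xi t}dt\ \prod_{j=1}^s\big(1-e^{-i\xi2^{-j}}\big),$$

which has a zero of order exactly $s$ at the origin. Hence $u$ is orthogonal to polynomials of degree less than $s$. The functions $u_{x,\delta}(t)=\delta^{-1/2}u((t-x)/\delta)$ have unit $L^2$ norm, and Taylor's theorem gives

$$|\langle g,u_{x,\delta}\rangle|\le a:=\delta^{s+1/2}\qquad\text{if }|g^{(s)}|\le1 . \tag{3.1}$$

Consider the contrast of the data along $u_{x,\delta}$ under the normalized maximum likelihood law. If it were a signal plus independent standard noise, its tails would confine the signal to $[-a,a]$. Its second moment would then be at most $1+a^2$.

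However, the second moment exceeds $1$ by at least the mean sensitivity of the maximum likelihood fit to this contrast. The fit is free to move along splines of degree $s-1$, which are histograms when $s=1$. These are rougher than the members of $F$, and so the sensitivity is much larger than $a^2$ for small $\delta$. There are of order $n^\beta$ disjoint contrasts, and a mixture pays a fixed amount for the discrepancy in a positive fraction of them. The proof is in §5 and §6.

If the prior must stay on $F$, the loss is a power of $n$.

**Theorem 3.2.** *The least regret of a mixture over $F$, and the least regret of a two-part code over $F$, are both of exact order $n^{1/(s+1)}$.*

**Proof.** The class $F$ contains a uniform $\epsilon$-net with at most $\exp(C\epsilon^{-1/s})$ elements, see Kolmogorov and Tikhomirov (1959). Equal weights on this net give a two-part code with regret at most $C\epsilon^{-1/s}+n\epsilon/c_0$. Taking $\epsilon=n^{-s/(s+1)}$ gives the upper bound.

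For the lower bound, let $g_*$ maximize $\int_0^1ug$ subject to $|g^{(s)}|\le1$, and call the maximum $b>0$. Hermite interpolation over long intervals extends $g_*$ to a compactly supported function with the same derivative bound. After subtracting a disjoint translate we may suppose that $\int g_*=0$. Let its support lie in $[-D,D]$, with $D\ge1$.

Put $m=\lceil n^{1/(s+1)}\rceil$, $h=1/(2Dm)$ and $y_j=(2j-1)Dh$. For $\sigma\in\{-1,1\}^m$ define

$$f_\sigma(x)=1+Lh^s\sum_{j=1}^m\sigma_j\,g_*\Big(\frac{x-y_j}h\Big),\qquad p_\sigma(x)=1+\tfrac12\sum_{j=1}^m\sigma_j\,u\Big(\frac{x-y_j}h\Big).$$

Then $p_\sigma$ is a density, and $f_\sigma\in F$ for large $n$. For any $f\in F$,

$$\int fp_\sigma=1+\sum_j\sigma_j\tau_j(f),\qquad |\tau_j(f)|\le\tau:=\tfrac12bLh^{s+1},$$

and $\tau_j(f_\sigma)=\sigma_j\tau$. Let $E_\sigma$ refer to i.i.d. data from $p_\sigma$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,

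$$E_\sigma\log M(x^n)\ge E_\sigma\log f_\sigma(x^n)\ge mn\tau-Cnh^{2s}.$$

If $q$ is a mixture over $F$, Jensen's inequality gives

$$2^{-m}\sum_\sigma E_\sigma\log q(x^n)\le\log\int2^{-m}\sum_\sigma e^{n\sum_j\sigma_j\tau_j(f)}\,w(df)\le m\log\cosh(n\tau).$$

Now $n\tau$ has a finite positive limit and $nh^{2s}$ is bounded. As $y>\log\cosh y$ for $y>0$, the regret is at least a positive multiple of $m$ for large $n$. □

The proof shows that this loss already occurs in expectation, for an i.i.d. source outside $F$ which depends on $n$ and $q$ and has density between $\frac12$ and $\frac32$.

## 4. Achievability by predictive codes

A density on $[0,1]$ with Lipschitz constant $L$ is at least $1-L/2$. The next theorem therefore covers the class of all such densities when $L<2$.

**Theorem 4.1.** *Suppose that $s=1$ and $c_0\le1-L/2$. Then for every $n$ the minimax code $M/S_n$ is a predictive code over $F$. There is also one predictive code over $F$, not depending on $n$, whose regret is at most $\log S_n+\log\{n(n+1)\}$ for all $n$.*

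**Proof.** Fix all coordinates but one, and call the resulting string $y$. As a function of the remaining coordinate, $M$ equals

$$G(x)=\max_{f\in F}f(y)f(x).$$

This has Lipschitz constant at most $LM(y)$ and is at most $c_1M(y)$. Taking the $f$ which maximizes $f(y)$ shows that $\int G\ge M(y)$. Hence $G/\int G$ belongs to $F$. Under $M/S_n$, the conditional density of $x_t$ given $x^{t-1}$ is an average of such densities, and so it too belongs to $F$.

For the second assertion, continue the minimax code for length $m$ by uniform forecasts, and average these codes with weights $1/(m(m+1))$. The forecasts of the average are convex combinations of members of $F$. □

For general $s$ we obtain the right order. The construction rounds coefficients at random, as in Barron, Huang, Li and Luo (2008). It does so on all scales at once, in the spirit of Gaillard and Gerchinovitz (2015). Projecting the posterior is a device from online learning, see van der Hoeven, van Erven and Kotłowski (2018).

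**Theorem 4.2.** *For every class $F$ of §2 and all large $n$, there are a mixture, and a predictive code over $F$, each with regret at most $Cn^\beta$.*

**Proof.** The $L^2$ projection of $f\in F$ on piecewise polynomials of degree less than $s$, on the dyadic intervals of length $2^{-k}$, is uniformly within $C2^{-ks}$ of $f$. Taking successive differences gives a uniformly convergent expansion

$$f=1+\sum_{k\ge0}\sum_i\theta_{ki}e_{ki},\qquad |\theta_{ki}|\le\epsilon_k:=C2^{-ks}. \tag{4.1}$$

The $e_{ki}$ are fixed functions bounded by $1$, with integral zero. There are at most $2s2^k$ of them at level $k$, and at most $2s$ of these are non-zero at any point.

Put $r_k=2^kn^{-\beta}$ and $b_k^2=n^{-2s\beta}\min(r_k,r_k^{-1/2})$, so that $\sum b_k\le Cn^{-s\beta}$. Let $G_k$ be the smallest symmetric set of consecutive odd multiples of $b_k$ whose convex hull contains $[-\epsilon_k,\epsilon_k]$. Let $w_0$ be the law of the series (4.1) with independent coefficients uniform on $G_k$.

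Given $f\in F$, round its coefficients independently and without bias to neighbouring points of $G_k$. Let $Q_f$ be the law of the resulting function $h$. Then $\int h\,dQ_f=f$ and $\|h-f\|_\infty\le Cn^{-s\beta}$. Hence for every $x$

$$\int\log h(x)\,dQ_f\ge\log f(x)-Cn^{-2s\beta}.$$

One coefficient contributes at most $\log(3+\epsilon_k/b_k)$ to the Kullback–Leibler divergence $D(Q_f\|w_0)$. If $\epsilon_k\le b_k$ it contributes at most $\epsilon_k^2/b_k^2$, by the $\chi^2$ bound. Therefore

$$D(Q_f\|w_0)\le Cn^\beta\sum_kr_k\log\Big(1+\frac{Cr_k^{-2s}}{\min(r_k,r_k^{-1/2})}\Big)\le Cn^\beta .$$

Let $w$ be $w_0$ conditioned on $h\ge c_0/2$. It is a prior on densities, and for large $n$ the conditioning does not increase this divergence. Since $1-2s\beta=\beta$,

$$\int\log h(x^n)\,dQ_f-D(Q_f\|w)\ge\log f(x^n)-Cn^\beta . \tag{4.2}$$

By Jensen's inequality the left side is at most $\log\int h(x^n)\,dw$. This proves the assertion for mixtures.

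Next let $\mathcal C$ be the set of laws $\pi$ on the same functions for which $\int h\,d\pi\in F$. It is convex and closed in total variation, and it contains each $Q_f$. Let $w_t$ be the posterior given $x^t$. By Csiszár (1975, Theorems 2.1 and 2.2), there is $\pi_t\in\mathcal C$ with

$$D(\pi\|w_t)\ge D(\pi\|\pi_t)+D(\pi_t\|w_t)\qquad\text{for all }\pi\in\mathcal C .$$

In terms of $V_t(\pi)=\int\log h(x^t)\,d\pi-D(\pi\|w)$, this says that $V_t(\pi)\le V_t(\pi_t)-D(\pi\|\pi_t)$. With Pinsker's inequality, it also shows that $\pi_t$ depends continuously on the function $h\mapsto\log h(x^t)$, and so measurably on $x^t$.

Use the forecast $f_t=\int h\,d\pi_t\in F$. Then

$$V_{t+1}(\pi_{t+1})-V_t(\pi_t)\le\int\log h(x_{t+1})\,d\pi_{t+1}-D(\pi_{t+1}\|\pi_t)\le\log f_t(x_{t+1}).$$

Sum over $t$, and use $V_0(\pi_0)\le0$, $V_n(\pi_n)\ge V_n(Q_f)$ and (4.2). □

## 5. Proofs in the Gaussian model

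Since $|\Phi_A|\le C(1+\|B\|_\infty)$, the functional $W$ is finite. We use three of its properties.

(W1) $W$ is monotone and $W(A\cup A')\le W(A)+W(A')$. Also $W(A)\ge1$, with equality exactly when $A$ is a single function.

(W2) $W$ is unchanged by adding a fixed Lipschitz function to all members of $A$, and by the rescaling $g\mapsto b^{-1/2}g(\cdot/b)$. These follow from the Cameron–Martin formula and Brownian scaling.

(W3) If the interval is cut into pieces, and $A_i$ is the set of restrictions to the $i$th piece, then $\max_iW(A_i)\le W(A)\le\prod_iW(A_i)$. Equality holds on the right if the restrictions can be chosen independently. The left inequality follows by conditioning on the increments of $B$ in one piece.

**Lemma 5.1.** (i) *There is $C_0$ such that $\log W(K)\le C_0T$ for all pinned classes. More generally, $\log W(\lambda K)\le C_0\lambda^{2\beta}T$ whenever $\lambda>0$ and $\lambda^{2\beta}T\ge1$.*

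(ii) *The function $\phi_s$ is non-negative, concave and continuous, and $\phi_s(0)>0$.*

(iii) *For $|v|\le1$ and $\epsilon>0$ there are arbitrarily long pinned classes with $|v(K)-v|\le\epsilon$ and $\log W(K)\ge T(\phi_s(v)-\epsilon)$.*

**Proof.** (i) Cut $[0,T]$ into $\lceil T\rceil$ equal pieces. Classify $g$ by the integer parts of the coordinates of its jets at the division points. Given these at one point, the next jet lies in a set of bounded diameter, so there are at most $C^T$ classes.

Within a class, the differences from a fixed member are bounded in Lipschitz norm by a constant depending only on $s$. Now apply (W1)–(W3). The second bound follows from the rescaling in (W2), with $b=\lambda^{2\beta}$.

(ii), (iii) Given pinned classes $K$ and $K'$, continue each $g\in K$ by its terminal Taylor polynomial of degree $s-1$ plus a translate of any member of $K'$. The resulting functions lie in one pinned class $K''$ of length $T+T'$. Its slope is the weighted mean of the two slopes, and $W(K'')\ge W(K)W(K')$.

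Repeating this shows that $\Gamma$ is convex, and gives (iii). Every slope in $[-1,1]$ occurs, so $0\le\phi_s\le C_0$. A concave upper semicontinuous function on a closed interval is continuous. Finally $W(K_1(0))>1$. □

To measure the roughness of $g\in L^2(\mathbb R)$, put

$$e_\delta(g)=\frac1\delta\int\langle g,u_{x,\delta}\rangle^2dx=\frac1{2\pi}\int|\hat g(\xi)|^2|\hat u(\delta\xi)|^2d\xi,\qquad e_*(g)=\int_0^1e_\delta(g)\,\delta^{-5/4}d\delta .$$

**Lemma 5.2.** *Given $\ell,b>0$, there is $\delta\in(0,1]$ with the following property. Suppose that $\|g\|_2=1$, that $e_*(g)\le\ell$, and that $g$ is supported in an interval of length $\ell$. Suppose also that the distribution $g^{(s)}$ is supported in $s+1$ intervals of length at most $\delta$. Then $e_\delta(g)\ge b\,\delta^{2s}$.*

**Proof.** Otherwise there are counterexamples $g_i$ for $\delta_i\to0$, which we may take to be supported in $[0,\ell]$. The weight given to $|\hat g(\xi)|^2/2\pi$ in $e_*(g)$ is

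$$|\xi|^{1/4}\int_0^{|\xi|}|\hat u(t)|^2t^{-5/4}dt ,$$

which tends to infinity with $|\xi|$. Thus the $\hat g_i$ have uniformly small $L^2$ tails. They are also uniformly bounded and equicontinuous. Along a subsequence, $g_i\to g$ in $L^2$ and $\hat g_i\to\hat g$ pointwise, and the $s+1$ intervals shrink to points.

The limit has unit norm and compact support, and $g^{(s)}$ is supported on a finite set. But $e_{\delta_i}(g_i)<b\,\delta_i^{2s}$, and $\hat u$ has a zero of order exactly $s$. By Fatou's lemma, $\int|\xi|^{2s}|\hat g|^2<\infty$. Hence $g^{(s)}\in L^2$, so $g^{(s)}=0$ and $g=0$, a contradiction. □

Let $E_K$ denote expectation under the normalized maximum likelihood law, which has density $e^{\Phi_K}/W(K)$ with respect to Wiener measure. Write $H_x=\int u_{x,\delta}\,dB$.

**Lemma 5.3.** *For each $\alpha>0$ there are $\delta\in(0,1]$ and $T_0\ge2$ such that every pinned class with $T\ge T_0$ and $\log W(K)\ge\alpha T$ satisfies*

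$$\frac1{T-\delta}\int_0^{T-\delta}E_KH_x^2\,dx\ge1+2\delta^{2s+1}. \tag{5.1}$$

**Proof.** *Reduction to polytopes.* Cut $[0,T]$ into $m$ equal cells. Let $K_m$ consist of the $g\in K=K_T(z)$ for which $g^{(s)}$ is constant on each cell.

The point $z$ is interior to the convex set of attainable terminal jets. Otherwise a supporting hyperplane would force $g^{(s)}$ to be the sign of a non-zero polynomial, and $W(K)$ would be $1$. Consequently, for large $m$, all jets in a fixed neighbourhood of $z$ are attainable with cellwise constant $g^{(s)}$.

Given $g\in K$, average $g^{(s)}$ over the cells, and then restore the terminal jet by a convex combination in which the correcting function has weight $o(1)$. This gives members of $K_m$ converging uniformly to $g$, with derivatives converging weakly. Hence $\Phi_{K_m}\to\Phi_K$. By dominated convergence it suffices to prove (5.1) for $K_m$ with $m$ large, and we may assume $\log W(K_m)\ge\frac34\alpha T$. We write $E$ for $E_{K_m}$ in the rest of the proof.

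Extend the members of $K$ to $[-1,T+1]$ by their Taylor polynomials at the two ends. They all agree outside $[0,T]$, so this changes neither $W$ nor the law of the increments of $B$ in $[0,T]$.

*Two identities.* Take a subspace of $L^2$, of finite dimension $d$, which contains $K_m$ and $u_{x,\delta}$. Let $y$ be the component of the white noise in this subspace, and $\hat g$ the nearest point to $y$ in $K_m$. Under $E$, the density of $y$ is

$$W(K_m)^{-1}(2\pi)^{-d/2}\exp\big(-\tfrac12\|y-\hat g\|^2\big).$$

Let $\mathcal J$ be the set of cells on which $|\hat g^{(s)}|<1$. The smallest face of $K_m$ containing $\hat g$ is parallel to the space $V$ of functions which have zero jets at $0$ and $T$, and whose $s$th derivative is a combination of the indicators of cells in $\mathcal J$. Let $k=\dim V\le|\mathcal J|$, and let $P$ be the orthogonal projection on $V$.

The points $y$ which project into the relative interior of a given face form the orthogonal sum of that relative interior and its normal cone. This has two standard consequences, see McMullen (1975) and Meyer and Woodroofe (2000). First, the contribution of a $k$-dimensional face to $W$ is multiplied by $\lambda^k$ under dilation by $\lambda$, so that

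$$W(\lambda K_m)=W(K_m)\,E\lambda^k . \tag{5.2}$$

Second, the derivative of the Lipschitz map $y\mapsto\hat g$ is $P$ almost everywhere.

Put $G=\langle\hat g,u_{x,\delta}\rangle$ and $\pi_{x,\delta}=E\|Pu_{x,\delta}\|^2$. The logarithmic derivative of the density of $y$ in the direction $u_{x,\delta}$ is $-(H_x-G)$. Integration by parts gives

$$E(H_x-G)G=\pi_{x,\delta},\qquad E(H_x-G)^2=1-\pi_{x,\delta}.$$

By (3.1) and the Cauchy–Schwarz inequality, for $\delta\le1$ and $-\delta\le x\le T$,

$$EH_x^2\ge1+\pi_{x,\delta},\qquad \pi_{x,\delta}\le\delta^{s+1/2}. \tag{5.3}$$

*The face contains many splines.* Choose $\lambda\in(0,1)$ with $C_0\lambda^{2\beta}\le\alpha/4$, and let $T\ge\lambda^{-2\beta}$. Lemma 5.1(i), (5.2) and Jensen's inequality give

$$Ek\ge\frac{\alpha T}{2\log(1/\lambda)}=:3(s+1)\rho T ,$$

where $\rho>0$ depends only on $\alpha$ and $s$.

Divide $\mathcal J$ into consecutive groups of $s+1$ cells, discarding any remainder. In each group, some non-zero combination of the indicators is orthogonal to all polynomials of degree less than $s$. Its $s$-fold primitive vanishes outside the convex hull of the group and belongs to $V$. After normalization we obtain unit vectors $g_1,g_2,\ldots$ in $V$, supported in non-overlapping intervals. Their expected number is at least $3\rho T-1$.

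Bessel's inequality gives, for every $\delta\le1$,

$$E\sum_re_\delta(g_r)\le\frac1\delta\int_{-\delta}^T\pi_{x,\delta}\,dx . \tag{5.4}$$

By (5.3) the right side is at most $(T+1)\delta^{s-1/2}$. Integrating against $\delta^{-5/4}$ gives $E\sum_re_*(g_r)\le8T$.

*Conclusion.* Put $\ell=9/\rho$. At most $T/\ell$ of the intervals are longer than $\ell$, and on average at most $8T/\ell$ of the $g_r$ have $e_*(g_r)>\ell$. If $T\ge1/\rho$, the expected number of remaining $g_r$ is at least $\rho T$.

Take $\delta$ from Lemma 5.2 with $b=3/\rho$, and let $m\ge T/\delta$. That lemma applies to each remaining $g_r$, so (5.4) yields

$$\int_{-\delta}^T\pi_{x,\delta}\,dx\ge3T\delta^{2s+1}.$$

The points outside $[0,T-\delta]$ contribute at most $2$. For $T\ge2\delta^{-2s-1}$, the first inequality in (5.3) now gives (5.1). □

Let $Z$ be standard normal, with density $\varphi$. For $a>0$, let $\mathcal N_a$ be the set of laws on $\mathbb R$ with density at most $e^{a(1+|t|)}\varphi(t)$ and second moment at least $1+2a^2$.

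**Lemma 5.4.** *There are $\gamma_0>0$ and a continuous $\psi:\mathbb R\to[\frac12,\frac32]$, having a limit as $|t|\to\infty$, such that*

$$E\psi(\theta+Z)\le1\quad\text{for all }\theta\in\mathbb R,\qquad \int\log\psi\,dQ\ge\gamma_0\quad\text{for all }Q\in\mathcal N_a .$$

**Proof.** We may assume $\mathcal N_a$ is non-empty. On the one-point compactification of $\mathbb R$, let $\mathcal G$ be the set of laws of $\Theta+Z$, where $\Theta$ is independent of $Z$ and may be infinite. Both $\mathcal G$ and $\mathcal N_a$ are convex and weakly compact.

They are also disjoint. A law in both would have $\Theta$ finite and

$$e^{\tau^2/2}Ee^{\tau\Theta}\le2e^{a}e^{(|\tau|+a)^2/2}\qquad\text{for all }\tau .$$

This forces $|\Theta|\le a$, and then the second moment is at most $1+a^2$.

By the Hahn–Banach theorem there are $\epsilon\in(0,1]$ and a continuous $\chi$, with $|\chi|\le1$, whose integral is at most $0$ on $\mathcal G$ and at least $\epsilon$ on $\mathcal N_a$. Take $\psi=1+\epsilon\chi/2$. The inequality $\log(1+y)\ge y-y^2$ gives $\gamma_0=\epsilon^2/4$. □

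**Proposition 5.1.** *For each $\alpha>0$ there are $\delta,\gamma_1,T_0>0$ and a function $\psi$ as in Lemma 5.4 with the following property. If $K$ is a pinned class with $T\ge T_0$ and $\log W(K)\ge\alpha T$, then there are disjoint intervals $[y_j,y_j+\delta)\subset[0,T]$ such that*

$$E_K\prod_j\psi(H_{y_j})\ge e^{\gamma_1T}.$$

**Proof.** Take $\delta$ and $T_0$ from Lemma 5.3, and let $a=\delta^{s+1/2}$. Under Wiener measure, $H_x$ is standard normal and independent of the noise orthogonal to $u_{x,\delta}$. With the latter fixed, (3.1) shows that $\Phi_K$ is an $a$-Lipschitz function of $H_x$. So under $E_K$ the density of $H_x$ is at most

$$\varphi(t)e^{a|t|}\big/Ee^{-a|Z|}\le e^{a(1+|t|)}\varphi(t).$$

By Lemma 5.3, the average of these laws over $x\in[0,T-\delta]$ belongs to $\mathcal N_a$. Hence

$$\int_0^{T-\delta}E_K\log\psi(H_x)\,dx\ge\gamma_0(T-\delta).$$

For some $y_0\in[0,\delta)$, the points $y_j=y_0+j\delta$ in $[0,T-\delta]$ therefore satisfy $\sum_jE_K\log\psi(H_{y_j})\ge\gamma_0T/2$. Jensen's inequality completes the proof. □

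## 6. Proofs of Theorems 2.1 and 3.1

We Poissonize the sample size, as is common in universal coding, see for example Acharya, Jafarpour, Orlitsky and Suresh (2014). We then cut $[0,1]$ into blocks with fixed boundary values, following the pattern of variational principles for random surfaces, see Cohn, Kenyon and Propp (2001).

For a set $A$ of positive functions on an interval and a rate $\nu>0$, let $\mu_A$ be the measure on finite strings $x^l$, $l\ge0$, with density

$$\sup_{f\in A}\ e^{-\nu\int f}\,\frac{\nu^lf(x^l)}{l!}.$$

We regard a string as a point configuration, so that $\mu_A$ is the upper envelope of the Poisson laws with intensities $\nu f$. Write $|\mu_A|$ for its mass. As in (W3), if the interval is cut into blocks then $\mu_A$ is at most the product of the measures for the blocks. Equality holds when the pieces of $f$ can be chosen independently.

**Lemma 6.1.** *Let $p$ be a polynomial of degree less than $s$, with $c=p(x_0)\in[c_0,c_1]$, and put $\eta=(c/\nu L^2)^\beta$. For a set $A$ of functions on $[0,T]$, let $\tilde A$ consist of the functions*

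$$p(x)+L\eta^sg\big((x-x_0)/\eta\big),\qquad g\in A, \tag{6.1}$$

*on $[x_0,x_0+\eta T]$. The following hold as $\nu\to\infty$, uniformly when the jet of $p$ at $x_0$, the length $T$, and the Lipschitz norms in $A$ are bounded.*

(i) $\log|\mu_{\tilde A}|=\log W(A)+o(1)$.

(ii) *Let $A=K$, $\psi$ and $y_j$ be fixed as in Proposition 5.1. Let $N_j^\pm$ count the points $x$ at which $u_{y_j,\delta}((x-x_0)/\eta)$ is positive or negative. Put $N_j=N_j^++N_j^-$ and*

$$\psi_j=\psi\Big(\frac{N_j^+-N_j^-}{\sqrt{N_j}}\Big)\,1\{N_j\ge\log\nu\}. \tag{6.2}$$

*Then $\log\int\prod_j\psi_j\,d\mu_{\tilde A}\ge\log W(K)+\gamma_1T+o(1)$.*

**Proof.** It suffices to argue along an arbitrary sequence of admissible choices. Put $\Lambda=\nu c\eta$, so that $\Lambda\to\infty$ and $L\eta^s=c/\sqrt\Lambda$. Put $\rho(t)=p(x_0+\eta t)/c$, which tends to $1$ in Lipschitz norm.

Take the Poisson process of intensity $\nu p$ as reference. Let $Y(t)$ be its count in $(x_0,x_0+\eta t]$, centred and divided by $\sqrt\Lambda$. With $\omega=g/(\rho\sqrt\Lambda)$, the log likelihood ratio of (6.1) is

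$$\int\sqrt\Lambda\,\log(1+\omega)\,dY+\Lambda\int\rho\,\{\log(1+\omega)-\omega\}\,dt .$$

Now $\sqrt\Lambda\log(1+\omega)-g\to0$ in Lipschitz norm, uniformly in $g$. Integration by parts shows that the log likelihood ratio equals

$$\int g\,dY-\tfrac12\int g^2+o(1)(1+\|Y\|_\infty),$$

again uniformly in $g$.

By Donsker's theorem and Skorokhod's representation, we may suppose that $\|Y-B\|_\infty\to0$ almost surely. Doob's inequality and the Poisson moment generating function bound $Ee^{C\|Y\|_\infty}$ for every fixed $C$. The suprema of the likelihood ratios are thus uniformly integrable, and $|\mu_{\tilde A}|-W(A)\to0$. Since $W\ge1$, this proves (i).

Under the reference law $N_j^+-N_j^-$ has mean zero, because $u$ annihilates polynomials of degree less than $s$. Also $N_j/(\Lambda\delta)\to1$ in probability, and $\Lambda/\log\nu\to\infty$. Hence $\psi_j\to\psi(H_{y_j})$ in probability. The same uniform integrability and Proposition 5.1 give (ii). □

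### The upper bound

We need one fact about $J$. Suppose that $f_i\to f$ uniformly in $F$, and that $v_i\to f^{(s)}/L$ weakly in $L^2$ with $|v_i|\le1$. A continuous concave functional is weakly upper semicontinuous, so

$$\limsup_i\int(L^2/f_i)^\beta\phi_s(v_i)\le J(f). \tag{6.3}$$

Taking $v_i=f_i^{(s)}/L$ shows that the maximum $\kappa$ is attained. It is positive since $J(1)>0$.

Take $\nu=n$. The strings of length $n$ have $\mu_F$-mass $e^{-n}n^nS_n/n!$, so $\log S_n\le\log|\mu_F|+O(\log n)$.

Fix a large $\tau$, and cut $[0,1]$ into $m=\lceil n^\beta/\tau\rceil$ equal blocks. Classify $f\in F$ by rounding $f^{(j)}$ at the division points to multiples of $\epsilon_0n^{-\beta(s-j)}$, for $0\le j<s$. Here $\epsilon_0$ is a small constant not depending on $\tau$. By Taylor's theorem, each rounded jet leaves at most $C\tau^C$ possibilities for the next. The logarithm of the number of classes is therefore at most $Cm\log\tau+C\log n$.

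Choose a class whose envelope has the largest mass, and a member $f_n$ of it. On a given block, let $p$ be the Taylor polynomial of $f_n$ at the left end, and write the members of the class in the form (6.1). The rescaled length $T=m^{-1}(nL^2/c)^\beta$ is of order $\tau$.

The functions $g$ so obtained satisfy $|g^{(s)}|\le1$. Their jets are within $C\epsilon_0$ of $0$ at the left end, and within $C\epsilon_0$ of some $z$ at the right end. We may take $z_{s-1}=Tv$, where $v$ is the mean of $f_n^{(s)}/L$ over the block.

If $\epsilon_0$ is small, Hermite interpolation on $[-1,0]$ and $[T,T+1]$ removes these discrepancies while keeping $|g^{(s)}|\le1$. All the $g$ are then restrictions of members of one pinned class, of length $T+2$ and slope $Tv/(T+2)$. By Lemma 6.1(i), (W3) and the definition of $\phi_s$, the logarithm of the mass for this block is at most

$$(T+2)\,\phi_s\Big(\frac{Tv}{T+2}\Big)+o(1)\le T\{\phi_s(v)+\epsilon(\tau)\}+o(1),$$

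where $\epsilon(\tau)\to0$ as $\tau\to\infty$.

Let $v_n$ be the step function formed by the block means. Summing over blocks gives

$$n^{-\beta}\log S_n\le\int(L^2/f_n)^\beta\phi_s(v_n)+C\epsilon(\tau)+C\frac{\log\tau}\tau+o(1).$$

Along any subsequence on which $f_n\to f$ uniformly, $v_n\to f^{(s)}/L$ weakly. Apply (6.3) and let $\tau\to\infty$. This gives $\limsup n^{-\beta}\log S_n\le\kappa$.

### The lower bounds

Let $f$ maximize $J$. For small $\epsilon>0$ put $f_\epsilon=(1-\epsilon)f+\epsilon$ and $\nu=(1-3\epsilon)n$. By continuity of $\phi_s$, $J(f_\epsilon)\to\kappa$ as $\epsilon\to0$.

The density $f_\epsilon$ satisfies all the inequalities defining $F$ strictly. We can therefore choose $\epsilon_1\in(0,\epsilon)$ so that the conditions

$$|h^{(s)}|\le L,\qquad \|h^{(j)}-(f_\epsilon+\epsilon_1)^{(j)}\|_\infty\le\epsilon_1\quad(0\le j<s) \tag{6.4}$$

imply that $c_0\le h\le c_1$, that $1\le\int h\le1+2\epsilon$, and that $h/\int h\in F$.

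*A product class.* Cut $[0,1]$ into $r>4L/\epsilon_1$ equal intervals $D_i$, and let $v_i$ be the mean of $f_\epsilon^{(s)}/L$ on $D_i$. Put $\bar c=(L^2/c_0)^\beta$ and $\alpha=\kappa/(4\bar c)$. Take $T_0$ and $\gamma_1$ from Proposition 5.1 for this $\alpha$; they do not depend on $\epsilon$. By Lemma 5.1(iii) there are pinned classes $K_i$ with

$$T_i\ge T_0,\qquad |v(K_i)-v_i|\le1/r,\qquad \log W(K_i)\ge T_i(\phi_s(v_i)-\epsilon).$$

We build a set $A$ of functions from left to right, starting with the jet of $f_\epsilon+\epsilon_1$ at $0$. Suppose we have reached $x_0\in D_i$ with a given jet, and let $p$ be its Taylor polynomial. On the next block allow all the functions (6.1) with $g\in K_i$. They have a common terminal jet, from which we continue. When the next block would pass $1$, finish with $p$ itself. The choices in different blocks are independent.

Every $h\in A$ satisfies (6.4) for large $n$. Indeed, as long as the starting heights lie in $[c_0,c_1]$, the blocks have length $O(n^{-\beta})$, and $h^{(s)}$ has mean $Lv(K_i)$ on each block starting in $D_i$. It follows that

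$$|h^{(s-1)}-(f_\epsilon+\epsilon_1)^{(s-1)}|\le3L/r+o(1)<\epsilon_1 .$$

Integration gives the same bound for the lower derivatives. This keeps the next starting height in $[c_0,c_1]$, so the claim follows by induction.

By Jensen's inequality on each $D_i$,

$$I_\epsilon:=\sum_i\phi_s(v_i)\int_{D_i}(L^2/f_\epsilon)^\beta\ge J(f_\epsilon)-C\epsilon ,$$

where here and in (6.5) $C$ does not depend on $\epsilon$. For a block starting in $D_i$ at height $c$, the number $T_i$ equals $(\nu L^2/c)^\beta$ times the length of the block. There are $O(n^\beta)$ blocks, so Lemma 6.1(i) gives

$$\log|\mu_A|\ge\nu^\beta\{J(f_\epsilon)-C\epsilon+o(1)\}. \tag{6.5}$$

*A test against all Poisson laws.* Call $D_i$ good if $\phi_s(v_i)\ge2\alpha$. For small $\epsilon$ we have $I_\epsilon\ge\frac34\kappa$, and the other intervals contribute at most $\frac12\kappa$. The good intervals thus have total length at least $\kappa/(4\bar cC_0)$. If also $\epsilon\le\alpha$, Proposition 5.1 applies to every block starting in a good interval.

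Consider the factors (6.2) for all these blocks. Under a Poisson process with any finite intensity measure they are independent. Given $N_j=l$, the count $N_j^+$ is binomial with parameters $l$ and some $\pi\in[0,1]$. Moreover,

$$\limsup_{l\to\infty}\ \sup_{\pi}\ E\,\psi\Big(\frac{2\,\mathrm{Bin}(l,\pi)-l}{\sqrt l}\Big)\le1 .$$

To see this, pass to a subsequence on which $\sqrt l\,(2\pi-1)$ has a limit $\theta\in[-\infty,\infty]$. If $\theta$ is finite, the expectation tends to $E\psi(\theta+Z)\le1$. Otherwise, since the variance of the argument is at most $1$, it tends to the limit of $\psi$ at infinity, which is also at most $1$.

Each factor therefore has mean at most $1+\epsilon_n$ under every Poisson law, for some $\epsilon_n\downarrow0$. Let $\Psi$ be the product of all the factors, each divided by $1+\epsilon_n$. Then $0\le\Psi\le e^{O(n^\beta)}$, and $\Psi$ has mean at most $1$ under every Poisson law. By Lemma 6.1,

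$$\log\int\Psi\,d\mu_A\ge\nu^\beta\{J(f_\epsilon)-C\epsilon+2\gamma+o(1)\},\qquad 2\gamma:=\gamma_1\Big(\frac{L^2}{c_1}\Big)^\beta\frac{\kappa}{4\bar cC_0}. \tag{6.6}$$

The constant $\gamma$ does not depend on $\epsilon$.

*Return to a fixed sample size.* Let $q$ be any density on $[0,1]^n$, with regret $R$. Integrating out coordinates shows that $M(x^l)\le e^Rq(x^l)$ for $l\le n$, where $q(x^l)$ is the marginal density.

Let $h\in A$ and $i=\lceil\nu\int h\rceil$, so that $1\le i\le n$. Since $h/\int h\in F$,

$$e^{-\nu\int h}\,\nu^lh(x^l)\le e\cdot e^{-i}i^lM(x^l).$$

On strings of length at most $n$ we therefore have

$$\mu_A\le e^{R+1}\sum_{i=1}^nQ_i, \tag{6.7}$$

where $Q_i$ has density $e^{-i}i^lq(x^l)/l!$ for $l\le n$, and mass at most $1$.

Longer strings are negligible. Any two members of $A$ differ by at most some $\Delta=O(n^{-s\beta})$. For a fixed $h\in A$, the measure $\mu_A$ is thus at most $e^{2\nu\Delta}$ times the Poisson law with intensity $\nu(h+\Delta)$. That law has mean count at most $(1-\epsilon)n$ for large $n$. Hence $\mu_A(l>n)\le e^{-bn}$ for some $b>0$ and all large $n$.

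It follows that $|\mu_A|\le ne^{R+1}+o(1)$. Take $q=M/S_n$, use (6.5), and let $\epsilon\to0$. We obtain $\liminf n^{-\beta}\log S_n\ge\kappa$, which completes the proof of Theorem 2.1. □

Now suppose that $q$ is a mixture with prior $w$. Then $Q_i$ is bounded by the average, over $P$ drawn from $w$, of the Poisson laws with intensity $iP$. Consequently $\int\Psi\,dQ_i\le1$, and (6.7) gives

$$\int\Psi\,d\mu_A\le ne^{R+1}+o(1).$$

Neither $A$, $\Psi$ nor the error term depends on $q$. By (6.6), on letting $\epsilon\to0$,

$$\liminf_{n\to\infty}\ n^{-\beta}\inf_{q\text{ a mixture}}R(q)\ge\kappa+2\gamma .$$

This proves Theorem 3.1. □

## 7. References

Acharya, J., Jafarpour, A., Orlitsky, A. and Suresh, A.T. (2014). Poissonization and universal compression of envelope classes. *Proc. IEEE Int. Symp. Inf. Th.*

Barron, A.R., Huang, C., Li, J.Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*. Tampere.

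Barron, A.R., Roos, T. and Watanabe, K. (2014). Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116.

Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* **43**, 247–264.

Cohn, H., Kenyon, R. and Propp, J. (2001). A variational principle for domino tilings. *J. Amer. Math. Soc.* **14**, 297–346.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3**, 146–158.

Dawid, A.P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147**, 278–292.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *Proc. 28th Conf. on Learning Theory*.

Grünwald, P. and Kotłowski, W. (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. arXiv:1002.0757.

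Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Trans. Inf. Th.* **43**, 1276–1280.

Kabluchko, Z. and Zaporozhets, D. (2016). Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls. *Trans. Amer. Math. Soc.* **368**, 8873–8899.

Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, no. 2, 3–86.

McMullen, P. (1975). Non-linear angle-sum relations for polyhedral cones and polytopes. *Math. Proc. Cambridge Philos. Soc.* **78**, 247–261.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Opper, M. and Haussler, D. (1999). Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*, 81–90. Springer.

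Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14**, 1080–1100.

Rissanen, J. (1989). *Stochastic Complexity in Statistical Inquiry*. World Scientific.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inf. Th.* **42**, 40–47.

Ryabko, D. (2016). Things Bayes can't do. arXiv:1610.08239.

Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problemy Peredachi Informatsii* **23**, no. 3, 3–17.

Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. *Math. Scand.* **1**, 263–285.

Takeuchi, J. and Barron, A.R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

van der Hoeven, D., van Erven, T. and Kotłowski, W. (2018). The many faces of exponential weights in online learning. *Proc. 31st Conf. on Learning Theory*.

Yang, Y. and Barron, A.R. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

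Yu, B. and Speed, T.P. (1990). Stochastic complexity and model selection II. Histograms. Technical Report 241, Department of Statistics, University of California, Berkeley.

## APPENDIX

Here we prove Theorem 2.2, which is not used elsewhere in the paper. Kabluchko and Zaporozhets (2016) found all the intrinsic volumes of the Lipschitz ball with a free end by discretizing it. We follow that approach, but must keep track of the terminal value.

Let $s=1$ and $K=K_T(Tv)$. Put $P=T(1+v)/2$ and $Q=T(1-v)/2$. Let $\zeta$ be the measure on the positive quadrant given by

$$\zeta(dp\,dq)=\sqrt{\frac2{\pi(p+q)}}\;dp\,dq .$$

**Lemma 1.** $W(K)=\sum_{k\ge0}\zeta^{*k}([0,P]\times[0,Q])$, *where $\zeta^{*0}$ is the unit mass at the origin.*

**Proof.** Each member of $K_T(z)$ is within $|z-z'|$ of a member of $K_T(z')$ in the norm $\int|g'|$. Both sides are therefore continuous in $v$, and we may take $P/T$ irrational.

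Let $h=T/m$, and let $K^m\subset\mathbb R^{m-1}$ be the polytope of vectors $\sqrt h\,(g(ih))_{0<i<m}$ with $g\in K$. Define $W(K^m)$ as in (2.1), using the normalized increments of $B$. Summation by parts and dominated convergence show that $W(K^m)\to W(K)$. The polytope is parametrized by

$$g(ih)=h\sum_{j\le i}(2\sigma_j-1),\qquad \sigma\in[0,1]^m,\qquad \sum_j\sigma_j=P/h .$$

By the decomposition used for (5.2), a $k$-dimensional face contributes to $W(K^m)$ the product of $(2\pi)^{-k/2}$, its volume, and its external angle. The external angle is the probability that a standard Gaussian vector orthogonal to the face lies in its normal cone.

Since $P/h$ is not an integer, such a face has $k+1$ free coordinates $j_0<\cdots<j_k$, and the other $\sigma_j$ are $0$ or $1$. The face is parallel to the space of histograms on the bins $\{j_{r-1},\ldots,j_r-1\}$, of lengths $l_r=j_r-j_{r-1}$. Its volume element is

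$$\prod_{r=1}^k2h^{3/2}\sqrt{l_r}\;d\sigma_{j_{r-1}} .$$

Let $y$ be a standard Gaussian vector orthogonal to these histograms, and put $Z_j=\sum_{i\ge j}y_i$ for $1\le j\le m$. Then $Z_{j_0}=\cdots=Z_{j_k}$. The path $Z$ consists of independent random walk bridges on the bins, with free steps outside them. Apart from ties, $y$ lies in the normal cone exactly when $\sigma_j=1\{Z_j>Z_{j_0}\}$ for all the fixed coordinates.

By cyclic symmetry, the number of indices in bin $r$ with $Z_j>Z_{j_0}$ is uniform on $\{0,\ldots,l_r-1\}$. This is the uniform law of Sparre Andersen (1953). Let $p_r$ be $h$ times the sum of the $\sigma_j$ over bin $r$. Summing over the fixed coordinates of the bin and integrating over its free one gives the measure $dp_r/(hl_r)$ on $[0,hl_r]$.

Deleting the bins from $Z$ leaves a random walk with $e=m-\sum l_r$ terms, whose law does not depend on $j_0$. As $j_0$ runs from $1$ to $e$, the number of terms exceeding the $j_0$th takes each of the values $0,\ldots,e-1$ once. For almost all $(p_r)$, the condition $0<\sigma_{j_k}<1$ selects exactly one of these values if $0<P-\sum p_r<eh$, and none otherwise.

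Writing $q_r=hl_r-p_r$, we conclude that

$$W(K^m)=\sum_{k\ge0}\ \sum_{l_1+\cdots+l_k<m}\int1\Big\{\sum p_r\le P,\ \sum q_r\le Q\Big\}\prod_{r=1}^k\sqrt{\frac2{\pi hl_r}}\;h\,dp_r ,$$

where $0\le p_r\le hl_r$. The $k$th term is a Riemann sum for the $k$th term in the lemma. Since $\ell^{-1/2}$ is decreasing, the integrands are dominated by $\prod\ell_r^{-1/2}$ on $\{\sum\ell_r\le T,\ 0\le p_r\le T\}$. The integral of this bound is at most $C^k/\Gamma(1+k/2)$, with $\Gamma$ here the gamma function, and is summable in $k$. Letting $m\to\infty$ proves the lemma. □

**Proof of Theorem 2.2.** The Laplace transform of $\zeta$ is

$$\hat\zeta(a,b)=\int e^{-ap-bq}\,d\zeta=\frac{\sqrt2}{\sqrt{ab}\,(\sqrt a+\sqrt b)} .$$

The curve $\hat\zeta=1$ is parametrized by

$$(a,b)=2^{-1/3}(1-r^2)^{-2/3}\big((1-r)^2,(1+r)^2\big),\qquad |r|<1,$$

and on it

$$aP+bQ=2^{-1/3}\,T\,\frac{1-2vr+r^2}{(1-r^2)^{2/3}} . \tag{1}$$

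For $\lambda>1$ we have $\hat\zeta(\lambda a,\lambda b)=\lambda^{-3/2}$, so Lemma 1 gives

$$W(K)\le e^{\lambda(aP+bQ)}\big/(1-\lambda^{-3/2}).$$

Apply this to the pinned class containing many copies of $K$ placed end to end, and then let $\lambda\downarrow1$. We obtain $\log W(K)\le aP+bQ$, which gives the upper bound on $\phi_1$.

For $|v|<1$, choose $r$ to minimize (1). By the Lagrange condition, the probability measure $e^{-ap-bq}d\zeta$ has mean parallel to $(1+v,1-v)$. Given $\epsilon>0$, choose $k=k(T)$ so that the sum of $k$ independent steps from this law has mean $(1-\epsilon/2)(P,Q)+O(1)$.

By the law of large numbers, the sum lies in $[(1-\epsilon)P,P]\times[(1-\epsilon)Q,Q]$ with probability at least $\frac12$ when $T$ is large. Lemma 1 then gives $W(K)\ge\frac12e^{(1-\epsilon)(aP+bQ)}$, which is the matching lower bound. At $v=\pm1$ the infimum in the theorem is $0$, and $\phi_1\ge0$. □
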